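# STABILITY VERSUS FALSE LIMITS IN SMOOTH PENALTY METHODS FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $C^2$ penalty reformulations of complementarity constraints with any number of auxiliary variables. Suppose a problem-independent reformulation satisfies an error bound and keeps or linearly relaxes the sign constraints. We prove that if it gives one elementary problem a tilt-stable solution for large penalties, then on some problem with linear data its local minimizers converge to a feasible non-solution. A reformulation tailored to the constraints, but not to the objective, can avoid this. If it has an error bound and a fixed point that is tilt stable whenever the underlying point is the unique solution, its size must be superpolynomial in the worst case.

## 1. INTRODUCTION

Design problems in engineering and economics often contain an equilibrium among their constraints. Writing the equilibrium as a complementarity condition gives a *mathematical program with equilibrium constraints* (MPEC). The usual constraint qualifications fail for such a problem, and a common remedy is to introduce elastic variables and penalize them [1]. Sen and Shanno [16] analyze an interior-point method built on this idea. Their Theorem 2 concerns KKT points with MPEC-LICQ, strict complementarity and quadratic growth. It obtains fast convergence from the standard second-order conditions for the penalized problem. Their Theorem 3 shows that every strict local solution, KKT point or not, is a limit of penalized local minimizers. In the proof of their Theorem 1, driving the infeasibility to zero is identified with approaching a solution.

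This last identification is not valid in general. Limits of penalty and relaxation methods are known to be B-stationary under MPEC-LICQ together with further conditions [7], [15]. Particular methods are also known to fail, through inexact solves [10] or through local minimizers that tend to a local maximizer [9]. Such examples leave open whether a better choice of elastic variables would keep the subproblems regular and exclude wrong limits. Auxiliary variables can do a great deal, as the liftings in [17] and [8] show. The closest general theory we know is that of Levin, Kileel and Boumal [12], who characterize the parametrizations by smooth manifolds that preserve local minimizers or stationary points. Their obstructions do not settle our question, since the lifting of [17] is twice differentiable and preserves local minimizers.

We show that no such choice exists within a very wide class. The obstruction is of second order: a solution that stays unique under small linear perturbations forces a hidden convexity on the reformulation. For problem-independent reformulations this produces wrong limits. For reformulations tailored to a constraint set it produces a semidefinite lift of the convex hull, to which the lower bound of [11] applies.

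Section 2 gives the definitions and assumptions, and section 3 establishes the convexity property. Section 4 proves the impossibility theorem. Section 5 shows that none of its four regularity hypotheses can be dropped. Section 6 contains the bounds on size.

## 2. PENALTY REFORMULATIONS AND MPECs

We write $e$ for the vector of ones and $|\cdot|$ for the Euclidean norm. For $z=(y,u)\in R^N$ we write $Yz=y$, and we call $u$ the auxiliary variables.

**Definition 1.** A *reformulation* of a closed set $S$ consists of functions $\pi,c_1,\dots,c_m$ on $R^N$ such that, with
$$W=\{z: c(z)\le 0\},\qquad Z=\{z\in W:\pi(z)=0\},$$
we have $\pi\ge0$ on $W$ and $Y(Z)=S$. Its *size* is $N+m$.

An equation counts as two inequalities, except that we treat it as an equation when we speak of constraint qualifications or of the standard second-order conditions. Given an objective $f$ and a penalty $\rho\ge 0$, the penalized problem is
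$$(P_\rho)\qquad \min\ \Phi_\rho(z)=f(Yz)+\rho\pi(z)\quad\text{s.t. } z\in W.$$

**Definition 2.** Suppose $\rho_l\to\infty$ and local minimizers $z_l$ of $P_{\rho_l}$ converge to $z\in Z$. We call $Yz$ a *false limit* if it has a neighborhood containing no local minimizer of $f$ on $S$.

We use two assumptions on the reformulation. The second refers to a given point $\bar z\in Z$.

*Assumption 1:* The functions $\pi$ and $c_j$ are twice continuously differentiable.

*Assumption 2:* For $z$ near $\bar z$, the distance from $z$ to $W$ is at most a constant times $\max(0,c_1(z),\dots,c_m(z))$.

Assumption 2 holds under MFCQ [2] and for linear constraints [6].

**Definition 3.** The point $\bar z$ has *quadratic growth* for $P_\rho$ if $\Phi_\rho(z)\ge\Phi_\rho(\bar z)+\gamma|z-\bar z|^2$ for some $\gamma>0$ and all $z\in W$ near $\bar z$. It is *stable* for $P_\rho$ if it has a compact neighborhood $\Omega$ such that, for all small vectors $p$, the function $\Phi_\rho(z)-p^Tz$ has exactly one minimizer on $W\cap\Omega$, and this minimizer is $\bar z$ when $p=0$.

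Tilt stability [14] requires in addition that the minimizer be Lipschitz in $p$, and it implies both properties [3]. By the *standard second-order conditions* we mean, as in [16], the KKT conditions with linearly independent active gradients, strict complementarity and second-order sufficiency. These imply Assumption 2, quadratic growth and stability [4].

In the lemmas below $Y\bar z=0$, and we translate $u$ so that $\bar z=0$. The first lemma is the classical argument of [4], which also underlies Theorem 3 of [16].

**Lemma 1.** *Let $\varphi,\pi,c$ be continuous, with $\varphi(0)=0$ and $\varphi(Yz)>0$ for all $z\in Z\setminus\{0\}$ in a closed ball $\Omega$ about $0$. Then any minimizers $z_\rho$ of $\varphi(Yz)+\rho\pi(z)$ on $W\cap\Omega$ tend to $0$ as $\rho\to\infty$. In particular they are local minimizers on $W$ for large $\rho$.*

*Proof.* Comparison with $z=0$ gives $\varphi(Yz_\rho)+\rho\pi(z_\rho)\le0$. Hence $\varphi(Yz_\rho)\le 0$ and $\pi(z_\rho)\to0$. Every cluster point therefore lies in $Z\cap\Omega$ and has $\varphi\le0$, so it equals $0$. $\square$

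### 2.1. Penalty Schemes.

Let $C=\{y=(a,b)\in R^{2n}: a,b\ge0,\ a^Tb=0\}$. We write an MPEC as
$$(1)\qquad \min f(x)\quad\text{s.t. } g(x)\le0,\ y(x)\in C,$$
and call it *linear* if $f$, $g$ and $y(\cdot)$ are affine. A *scheme* is a reformulation of $C$ such that, for some $\kappa\ge0$,
$$(2)\qquad Yz\ge-\kappa\,\pi(z)\,e\quad\text{for all } z\in W.$$
Thus the sign constraints are either kept or relaxed in proportion to the penalty term. A scheme reformulates every problem (1) with $n$ pairs by substitution:
$$\min\ f(x)+\rho\pi(y(x),u)\quad\text{s.t. } g(x)\le0,\ c(y(x),u)\le0 .$$

Both treatments of complementarity in [16] are schemes with $u=\pi=\zeta$. Local mode uses $y\ge0$ and $a^Tb\le\zeta$. Global mode uses $y\ge-\zeta e$, $a^Tb\le\zeta$ and $\zeta\ge0$.

## 3. SECOND-ORDER ANALYSIS OF A STABLE SOLUTION

In this section Assumptions 1 and 2 hold at $\bar z=0$, and $j$ runs over the constraints active there. For a $C^2$ function $\psi$ with $\psi(0)=0$, a vector $w$ and a symmetric matrix $M$, put
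$$\psi[w,M]=\nabla\psi(0)^Tw+\tfrac12\operatorname{tr}\big(\nabla^2\psi(0)M\big).$$
For vector-valued $\psi$ this is read componentwise. The expression is linear in $(w,M)$, so the following cones are polyhedral:
$$T=\{(w,M): c_j[w,M]\le0\ \forall j\},\qquad T_0=\{(w,M)\in T:\pi[w,M]\le0\},$$
$$K=\{d: Yd=0,\ \nabla\pi(0)^Td=0,\ \nabla c_j(0)^Td\le0\ \forall j\}.$$
The next lemma is a version of the usual calculus of second-order tangent sets [2].

**Lemma 2.** *Let $t_l>0$ tend to $0$.*

*(a) If $z_l\in W$, $z_l/\sqrt{t_l}\to d$ and $\psi(z_l)/t_l\to v$, then some $w$ satisfies $(w,dd^T)\in T$ and $\psi[w,dd^T]=v$.*

*(b) If $d\in K$, then some $w$ satisfies $(w,dd^T)\in T$. For every such $w$ there are points $z(t)=\sqrt t\,d+tw+o(t)$ in $W$ as $t\downarrow0$.*

*(c) If $z_l\in Z$, $|z_l|^2=O(t_l)$ and $Yz_l/t_l\to r$, then there are $d\in K$ and $w$ with $(w,dd^T)\in T_0$ and $Yw=r$.*

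*Proof.* (a) Taylor's theorem gives $\psi(z_l)/t_l=\psi[z_l/t_l,dd^T]+o(1)$, and likewise for each $c_j$. So the linear system $c_j[w,dd^T]\le0$, $\psi[w,dd^T]=v$ in $w$ can be satisfied with arbitrarily small error. The right-hand sides for which a linear system is solvable form a closed set, so this system has a solution.

(b) The point $\sqrt t\,d$ violates the constraints by $O(t)$. By Assumption 2 it is within $O(t)$ of $W$, and (a) with $\psi=0$ provides $w$. For any such $w$,
$$c_j(\sqrt t\,d+tw)=\sqrt t\,\nabla c_j(0)^Td+t\,c_j[w,dd^T]+o(t)\le o(t),$$
and Assumption 2 provides $z(t)$.

(c) Pass to a subsequence with $z_l/\sqrt{t_l}\to d$. Dividing $Yz_l$, $\pi(z_l)$ and $c_j(z_l)$ by $\sqrt{t_l}$ shows that $d\in K$. Now apply (a) with $\psi=(Y,\pi)$. $\square$

The connection between tilt stability and convexity is familiar from [14] and [3]. We need a form that uses only uniqueness of the perturbed minimizer.

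**Lemma 3.** *Let $f$ be linear and let $0$ be stable for $P_\rho$. Define*
$$h_\rho(M)=\inf\{\Phi_\rho[w,M]:(w,M)\in T\}.$$
*Then $d\mapsto h_\rho(dd^T)$ is finite, nonnegative and convex on $K$.*

*Proof.* Write $\Phi=\Phi_\rho$. For $i=1,2$ take $d_i\in K$ and any $w_i$ with $(w_i,d_id_i^T)\in T$, and put $v_i=\Phi[w_i,d_id_i^T]$. Let $z_i(t)$ be given by Lemma 2(b). Since $\nabla\Phi(0)^Td_i=0$, we have $\Phi(z_i(t))=tv_i+o(t)$. Since $\Phi\ge0$ on $W\cap\Omega$, we get $v_i\ge0$. This proves finiteness and nonnegativity.

Fix $\theta\in[0,1]$. Let $d$, $v$ and $\hat z$ be the combinations of the $d_i$, the $v_i$ and the $z_i(t)$ with weights $1-\theta$ and $\theta$. The convex function
$$\Phi^*(p)=\max\{p^Tz-\Phi(z):z\in W\cap\Omega\}$$
is nonnegative and vanishes at $0$. Put $\eta=t^{1/4}$ and let $p$ minimize $\Phi^*(p)-\hat z^Tp+\eta|p|^2/2$ over $R^N$. Comparison with $0$ gives $|p|\le2|\hat z|/\eta=O(t^{1/4})$.

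For small $t$, therefore, the maximum defining $\Phi^*(p)$ is attained at a single point $z$. By Danskin's theorem $\nabla\Phi^*(p)=z$, so $\hat z-z=\eta p$. Maximality of $z$ gives $\Phi(z)+p^T(z_i(t)-z)\le\Phi(z_i(t))$ for $i=1,2$. Combining these two inequalities,
$$\Phi(z)+|\hat z-z|^2/\eta\le tv+o(t).$$
Both terms on the left are nonnegative. Hence $|\hat z-z|=o(\sqrt t)$ and $z/\sqrt t\to d$. Along a subsequence, $\Phi(z)/t$ converges to a number not exceeding $v$. Lemma 2(a) gives $h_\rho(dd^T)\le v$, and taking the infimum over $w_1,w_2$ proves convexity. $\square$

## 4. FALSE LIMITS OF PENALTY SCHEMES

We ask a scheme to behave well on just one problem, the *model problem*
$$(3)\qquad \min\ e^Ty\quad\text{s.t. } y\in C.$$
Its solution $y=0$ is a KKT point with MPEC-LICQ, strict complementarity and quadratic growth. Any analogue of Theorem 2 of [16] must therefore cover it.

The failure will occur on a problem that is almost as simple. For $\alpha,\beta,\varepsilon>0$ put
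$$A=\alpha a_1,\qquad B=\beta b_1,\qquad E=\varepsilon\sum_{i\ge2}(a_i+b_i),$$
$$\varphi^+(y)=\max(-A-B,\ B-5A)+E,\qquad \varphi^-(y)=\max(-A-B,\ A-5B)+E.$$
The *test problems* are
$$(4)\qquad \min\ s\quad\text{s.t. } \varphi^\pm(y)\le s\le1,\ y\le e,\ y\in C.$$
Each is a linear MPEC with a compact feasible set. On $C$ we have $\varphi^+=B-A+E$ and $\varphi^-=A-B+E$. So each test problem has exactly one local minimizer, where $a_1=1$ or $b_1=1$ respectively. At the origin the objective decreases linearly along a feasible segment. MPEC-MFCQ holds at the origin, since increasing $s$ makes both active side constraints strict.

Near the origin, local minimizers of the penalized test problem correspond to local minimizers of $\varphi^\pm(Yz)+\rho\pi(z)$ on $W$. If the side constraints are also relaxed by $\pi$, as in global mode, the only change is that $\rho$ becomes $\rho-1$.

For example, apply local mode to $\varphi^+$ with $n=\alpha=\beta=1$. For $\rho>3/2$ the point
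$$(a,b,s,\zeta)=\Big(\frac3{4\rho},\ \frac3{2\rho},\ -\frac9{4\rho},\ \frac9{8\rho^2}\Big)$$
has three active constraints with independent gradients and multipliers $7/8$, $1/8$ and $\rho$. On their null space $\Delta b=2\Delta a$, and the Hessian form of the Lagrangian is $4\rho(\Delta a)^2$. This is a smooth path of minimizers satisfying the standard second-order conditions, and it ends at a false limit.

To treat all schemes, we first show that a cheap violation of complementarity is enough to cause this behavior. The idea is to approach a strict solution as in Theorem 3 of [16], and then delete a constraint that is inactive along the approach.

**Lemma 4.** *Consider a scheme with continuous data for which $0$ is isolated in $\{z\in Z:Yz=0\}$. Let $r\ge0$ have both entries of its first pair positive. Suppose there are points $z(t)\to0$ in $W$ with $Yz(t)=tr+o(t)$ and $\pi(z(t))=o(t)$ as $t\downarrow 0$. Then the origin is a false limit for some test problem.*

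*Proof.* Choose $\alpha,\beta,\varepsilon$ so that $A=B=1$ and $E\le1$ at $r$. Let $\varphi=\max(\varphi^+,\varphi^-)$. On $C$ we have $\varphi=A+B+E$, which is positive except at $0$. So Lemma 1 gives minimizers $z_\rho\to0$. Since $\varphi(r)\le-1$, comparison with $z(t)$ for small $t$ shows that
$$(5)\qquad \varphi(Yz_\rho)+\rho\pi(z_\rho)<0\quad\text{for every }\rho.$$

Let $\rho\ge2n\varepsilon\kappa$. Suppose that at $z_\rho$ both $B-5A\ge-A-B$ and $A-5B\ge-A-B$. Adding them gives $A+B\le0$. Then (2) gives $\varphi\ge E\ge-2n\varepsilon\kappa\pi$ at $z_\rho$, which contradicts (5).

So one of these two pieces is strictly below $-A-B$, and $\varphi$ agrees near $Yz_\rho$ with $\varphi^+$ or with $\varphi^-$. The same sign occurs along a sequence $\rho_l\to\infty$. For large $l$ the points $z_{\rho_l}$ give local minimizers of that penalized test problem, and they tend to the origin. $\square$

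We can now prove the main result.

**Theorem 1.** *Let a scheme for $n\ge1$ pairs, of any size, satisfy Assumptions 1 and 2 at a point $\bar z\in Z$ with $Y\bar z=0$. For the model problem (3), suppose $\bar z$ has quadratic growth for some $\rho$ and is stable for arbitrarily large $\rho$. Then the origin is a false limit for some test problem (4).*

*Proof.* Take $\bar z=0$. Append the inequalities (2) to the constraints. This changes neither $W$ nor the validity of the assumptions, and it ensures that
$$(6)\qquad Yw\ge0\quad\text{for all }(w,M)\in T_0.$$
Quadratic growth gives $e^TYz\ge\gamma|z|^2$ for $z\in Z$ near $0$. In particular $0$ is isolated in $\{z\in Z:Yz=0\}$.

*Step 1: both branches of the first pair are reached from $0$.* Take $\alpha=\beta=\varepsilon=1$. If $\varphi^+(Yz)>0$ for all $z\in Z\setminus\{0\}$ near $0$, then Lemma 1 already gives a false limit. So we may assume there are $z_l\to0$ in $Z\setminus\{0\}$ with $\varphi^+(Yz_l)\le0$.

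Put $t_l=e^TYz_l\ge\gamma|z_l|^2$, and pass to a subsequence with $Yz_l/t_l\to r^+\in C$. Since $e^Tr^+=1$ and $\varphi^+(r^+)\le0$, the $a_1$ entry of $r^+$ is at least $1/2$. The same argument with $\varphi^-$ gives $r^-\in C$ with $e^Tr^-=1$ and $b_1$ entry at least $1/2$. By Lemma 2(c) there are $d_\pm\in K$ and $w_\pm$ with
$$(w_\pm,d_\pm d_\pm^T)\in T_0,\qquad Yw_\pm=r^\pm.$$

*Step 2: the directions between them carry no second-order penalty.* For $\theta\in[0,1]$ put $d_\theta=(1-\theta)d_++\theta d_-$ and $M_\theta=d_\theta d_\theta^T$. Let $\rho_0<\rho$ be two penalties for which $0$ is stable. We have $h_\rho(d_\pm d_\pm^T)\le1$, so Lemma 3 gives $h_\rho(M_\theta)\le1$. It also gives $h_{\rho_0}(M_\theta)\ge0$. Hence some $w$ with $(w,M_\theta)\in T$ satisfies
$$e^TYw+\rho\,\pi[w,M_\theta]\le2,\qquad e^TYw+\rho_0\,\pi[w,M_\theta]\ge0.$$
Thus $\pi[w,M_\theta]\le2/(\rho-\rho_0)$.

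Letting $\rho\to\infty$, the linear program of minimizing $\pi[w,M_\theta]$ subject to $(w,M_\theta)\in T$ has infimum at most $0$. It is unbounded or attains its infimum. In either case some $w$ satisfies $(w,M_\theta)\in T_0$.

*Step 3: one of these directions violates complementarity.* For $\xi\in R^3$ define
$$M(\xi)=\xi_1d_+d_+^T+\xi_2(d_+d_-^T+d_-d_+^T)+\xi_3d_-d_-^T,$$
$$D=\{\xi:(w,M(\xi))\in T_0\text{ for some }w\}.$$
The set $D$ is a projection of a polyhedral cone, so it is defined by finitely many nontrivial homogeneous linear inequalities. By Step 2 it contains the arc $\xi(\theta)=((1-\theta)^2,\theta(1-\theta),\theta^2)$. A nonzero linear form vanishes at no more than two points of this arc. So for some $\theta$ the point $\xi(\theta)$ is interior to $D$.

Consequently there are $\delta>0$ and $w'$ with
$$\big(w',\ M_\theta-\delta d_+d_+^T-\delta d_-d_-^T\big)\in T_0 .$$
Put $w=w'+\delta(w_++w_-)$. Since $T_0$ is a convex cone, $(w,M_\theta)\in T_0$. By (6), the vector $r=Yw$ satisfies $r\ge\delta(r^++r^-)$, so both entries of its first pair are positive.

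Lemma 2(b) gives $z(t)=\sqrt t\,d_\theta+tw+o(t)$ in $W$. Since $d_\theta\in K$, we have $Yz(t)=tr+o(t)$ and
$$0\le\pi(z(t))=t\,\pi[w,M_\theta]+o(t)\le o(t).$$
Lemma 4 completes the proof. $\square$

In particular, a $C^2$ scheme has a false limit whenever a point $\bar z\in Z$ over the solution of (3) satisfies the standard second-order conditions for all large $\rho$.

## 5. NECESSITY OF THE ASSUMPTIONS

Theorem 1 has four regularity hypotheses. Any three of them are compatible with having no false limit on any linear MPEC.

*Without Assumption 2.* Take the constraints $y\ge0$, $a^Tb\le0$ and $\pi=0$. Then $P_\rho$ is the MPEC itself. In (3) we have $e^Ty\ge|y|$, which gives quadratic growth and stability.

*Without quadratic growth.* Take Stein's lifting [17], $a_i=\max(u_i,0)^3$ and $b_i=\max(-u_i,0)^3$, with $\pi=0$. These equations are $C^2$ and have independent gradients. The map $Y:W\to C$ is a homeomorphism, so there are no false limits. For $|p|<1$ the perturbed objective of (3) is strictly convex in $u$, which gives stability with $\Omega=[-1,1]^{3n}$.

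*Without Assumption 1.* Replace the cubes by squares, as in [8]. The objective of (3) becomes $|u|^2$, so quadratic growth holds as well. The data have Lipschitz gradients, so Theorem 1 fails for $C^{1,1}$ schemes.

*Without stability.* This case needs a construction, for which we use the familiar device of squared variables. For $j\in\{1,\dots,2n\}$ let $j'$ be the other index in the same pair. With auxiliary variables $\omega\in R^{2n}$ and $\zeta$, take
$$(7)\qquad \pi=\zeta,\qquad \omega\ge0,\qquad \pm(y_j-\omega_j^2)+3\omega_j\omega_{j'}\le\zeta\quad(j=1,\dots,2n).$$
This is a scheme with $\kappa=1$. The set $Z$ consists of the points $(y,\sqrt y,0)$ with $y\in C$.

**Proposition 1.** *On any linear MPEC, the scheme (7) satisfies Assumptions 1 and 2 and has no false limit. For large $\rho$ it has quadratic growth at the point of $Z$ over any given strict local minimizer.*

*Proof.* The constraints are quadratic. For Assumption 2, project $(x,\omega)$ onto the linear constraints using Hoffman's error bound [6], and then increase $\zeta$.

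For an index set $I$ let $X_I=\{x:g(x)\le0,\ y(x)\ge0,\ y_I(x)=0\}$. By [6] there is an $H$ such that the distance to any nonempty $X_I$ is at most $H$ times the largest violation of its constraints. Let $L_f$ be a Lipschitz constant of $f$.

Let $(x,\omega,\zeta)$ be feasible for $P_\rho$ and close to a point $(\bar x,\bar\omega,0)$ of $Z$, with $\zeta>0$. Put $I=\{j:\omega_j=0\}$. Then $\bar x\in X_I$, so some $\hat x\in X_I$ has $|\hat x-x|\le H\zeta$. For small $\tau>0$ move $x$ to $x+\tau(\hat x-x)$ and $\zeta$ to $(1-\tau)\zeta$. We restore (7) pair by pair.

- If $\omega_j\omega_{j'}=0$, keep the zero entries of $\omega$ at zero. Their residuals $y_j-\omega_j^2$ are multiplied by $1-\tau$. Adjust the positive entry, if there is one, so that its residual is multiplied by $1-\tau$ as well.
- If $\omega_j\ge\omega_{j'}>0$, decrease $\omega_{j'}$ by $\Lambda\tau$. The product term falls by $3\omega_j\Lambda\tau$, while $\omega_{j'}^2$ changes by at most $2\omega_j\Lambda\tau$. A large fixed $\Lambda$ therefore absorbs the $O(\tau)$ changes in $y$ and $\zeta$.

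The objective changes by at most $\tau\zeta(L_fH-\rho)$. So for $\rho>L_fH$, every local minimizer near $(\bar x,\bar\omega,0)$ has $\zeta=0$. By continuity of the square root, its $x$ is a local minimizer of the MPEC. Hence there are no false limits.

Finally let $\bar x$ be a strict local minimizer. The feasible set is a finite union of polyhedra, so $f\ge f(\bar x)+\gamma|\cdot-\bar x|$ on it near $\bar x$, for some $\gamma>0$. Given a nearby feasible $(x,\omega,\zeta)$, let $I$ contain from each pair an index with the smaller $\omega_j$. Then $\bar x\in X_I$, and $X_I$ is feasible for the MPEC. For $j\in I$ we have $\omega_j^2\le\zeta/3$, so $|y_j(x)|\le2\zeta$. Thus $x$ is within $2H\zeta$ of $X_I$, and for $\rho\ge2H(L_f+\gamma)+1$,
$$f(x)+\rho\zeta\ge f(\bar x)+\gamma|x-\bar x|+\zeta .$$
Since $(\omega_j-\bar\omega_j)^2\le|\omega_j^2-\bar\omega_j^2|\le\zeta+|y_j(x)-y_j(\bar x)|$, quadratic growth follows. $\square$

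## 6. THE SIZE OF PROBLEM-SPECIFIC REFORMULATIONS

A scheme does not see the side constraints. One might hope to escape Theorem 1, and to extend Theorem 2 of [16] to solutions that are not KKT points, by tailoring the reformulation to the whole constraint set. We now bound the cost of doing so.

Let $V=\{\sigma\in\{0,1\}^n:G\sigma\le\bar g\}$ be nonempty. In the variables $y=(y_0,x)$, consider the linear MPEC constraints
$$(8)\qquad x\ge0,\quad y_0e-x\ge0,\quad x^T(y_0e-x)=0,\quad Gx\le y_0\bar g,\quad y_0\le1 .$$
The feasible set $S_V$ is the union of the segments from $0$ to $r_\sigma=(1,\sigma)$ for $\sigma\in V$. We identify linear objectives with vectors. The origin is the unique solution exactly for the objectives in
$$F=\{f: f^Tr_\sigma>0\ \ \forall\sigma\in V\}.$$

Let $P=\operatorname{conv}V$. Its *positive semidefinite rank* $\operatorname{rk}_{\rm psd}(P)$ is the least $k$ such that $P$ is a linear image of an affine section of the cone of $k\times k$ positive semidefinite matrices.

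**Theorem 2.** *Consider a reformulation of $S_V$ that has no false limit for any linear objective. Let it satisfy Assumptions 1 and 2 at a point $\bar z\in Z$ with $Y\bar z=0$. Suppose that for each $f\in F$ there is a $\rho$ for which $\bar z$ is stable and has quadratic growth. Then its size is at least $\operatorname{rk}_{\rm psd}(P)$.*

*Conversely, if $P$ is the coordinate projection of a polytope defined by $q$ inequalities, then such a reformulation exists with size at most $2q+2$.*

*Proof.* Take $\bar z=0$. Let $L$ be the span of $K$, and let $\mathcal C$ be the convex cone generated by the $r_\sigma$. We claim that
$$(9)\qquad \mathcal C=\{Yw:\ (w,M)\in T_0,\ M\succeq0,\ \operatorname{range}M\subseteq L\}.$$

The objective $y_0$ lies in $F$, so $y_0\ge\gamma|z|^2$ on $Z$ near $0$. Fix $\sigma\in V$. Since $\sigma$ is a vertex of $P$, some $f$ is negative at $r_\sigma$ and positive at all other $r_\tau$. Its only local minimizer on $S_V$ is $r_\sigma$. The origin is not a false limit, so by Lemma 1 there are $z_l\to0$ in $Z\setminus\{0\}$ with $f^TYz_l\le0$. These points must have $Yz_l=t_lr_\sigma$ with $t_l\ge\gamma|z_l|^2$. By Lemma 2(c), $r_\sigma$ lies in the right side of (9). That side is a convex cone, so it contains $\mathcal C$.

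For the other inclusion fix $f\in F$ and a corresponding $\rho$. The dual of the linear program defining $h_\rho(M)$ maximizes $\operatorname{tr}(H_\lambda M)$, where
$$H_\lambda=\tfrac12\Big(\nabla^2\Phi_\rho(0)+\sum_j\lambda_j\nabla^2c_j(0)\Big),$$
over the polyhedron $\{\lambda\ge0:\nabla\Phi_\rho(0)+\sum_j\lambda_j\nabla c_j(0)=0\}$. For $d\in K$ the value $h_\rho(dd^T)$ is finite. It therefore equals the maximum of $d^TH_\lambda d$ over the finitely many vertices $\lambda$.

The cone $K$ has interior in $L$, so one vertex $\lambda$ attains this maximum throughout a nonempty open subset of $L$. By Lemma 3 the form $d^TH_\lambda d$ is convex there. Hence $H_\lambda$ is positive semidefinite on all of $L$. For any $(w,M)$ as in (9), weak duality now gives
$$f^TYw\ge\Phi_\rho[w,M]\ge\operatorname{tr}(H_\lambda M)\ge0 .$$
Since $F$ is dense in the dual cone of $\mathcal C$, we get $Yw\in\mathcal C$. This proves (9).

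On the linear space of pairs $(w,M)$ with $\operatorname{range}M\subseteq L$, define the block diagonal matrix
$$\Theta(w,M)=\operatorname{diag}\big(M|_L,\ -\pi[w,M],\ (-c_j[w,M])_j\big).$$
Its order is at most $N+m$, because $L\subseteq\ker Y$. The conditions in (9) say that $\Theta\succeq0$. If $\Theta(w,M)=0$, then $Yw\in\mathcal C\cap(-\mathcal C)=\{0\}$. So $Yw$ is a linear function of $\Theta(w,M)$, and $\mathcal C$ is a linear image of a linear section of the semidefinite cone. Adding the equation $y_0=1$ gives $\operatorname{rk}_{\rm psd}(P)\le N+m$.

For the converse let $Q$ be the given polytope, in variables $(x,u)$. Take
$$W=\{y_0(1,v):v\in Q,\ 0\le y_0\le1\},\qquad \pi=x^T(y_0e-x).$$
Since $Q$ is bounded, $W$ is described by $q+2$ linear inequalities in at most $q$ variables. For $f\in F$ we have $\Phi_\rho(z)\ge\gamma|z|$ on $W$ for some $\gamma>0$. This gives stability and quadratic growth at $0$.

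Now let $f$ be any linear objective and $z$ a local minimizer of $P_\rho$. If $y_0=0$, then $z=0$. Each segment of $S_V$ lifts to a segment of $Z$ starting at $0$, so the origin minimizes $f$ on $S_V$.

If $y_0>0$, then $x$ is a vertex of $y_0P$. Otherwise $x$ would be the midpoint of two other points of $y_0P$. By strict concavity of $\pi$ in $x$, a short step toward a lift of one of them would lower $\Phi_\rho$ when $\rho>0$. So $z\in Z$, and scaling $z$ shows that $Yz$ is a local minimizer on $S_V$. Hence there are no false limits. $\square$

Lee, Raghavendra and Steurer [11, Theorem 1.1] prove that $\operatorname{conv}\{\sigma\sigma^T:\sigma\in\{0,1\}^k\}$ has positive semidefinite rank $2^{\Omega(k^{2/13})}$. Its vertices are the $0/1$ matrices that satisfy $X_{ii}+X_{jj}-1\le X_{ij}\le\min(X_{ii},X_{jj})$. Taking $n=k^2$ gives the following.

**Corollary 1.** *There are systems (8) with $n$ pairs and $O(n)$ side constraints for which every reformulation satisfying the hypotheses of Theorem 2 has size $2^{\Omega(n^{1/13})}$.*

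No complexity-theoretic hypothesis is involved. If stability alone is dropped, Proposition 1 gives size $O(n)$ for the same systems.

The preprint [13] states that the perfect matching polytope of the complete graph on $k$ vertices, $k$ even, has positive semidefinite rank $2^{\Omega(k)}$. Granting that result, Theorem 2 gives size $2^{\Omega(k)}$ even for a family of MPECs that can be solved in polynomial time.

Under the standard second-order conditions the number of variables can be determined almost exactly. The proof uses the degree bound for linear matrix inequalities, as in [5].

**Theorem 3.** *Consider a $C^2$ reformulation of $S_V$ that has no false limit for any linear objective, and let $\bar z\in Z$ have $Y\bar z=0$. Suppose that for each $f\in F$ there is a $\rho$ for which $\bar z$ satisfies the standard second-order conditions. Then $N\ge|V|$. Such a reformulation exists with $N=|V|+n+1$.*

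*Proof.* By linear independence, $W$ has $C^2$ coordinates $(\mu,\nu)\in R^i_+\times R^k$ centered at $\bar z$, with $i+k\le N$. Since $\pi\ge0$ on $W$, at the origin we have $\partial_\mu\pi\ge0$, $\partial_\nu\pi=0$ and $\partial^2_{\nu\nu}\pi\succeq0$. Stationarity for all $f$ in the open set $F$ gives $\partial_\nu Y=0$. For arbitrary $f$ the standard conditions therefore read
$$\partial_\mu(f^TY)+\rho\,\partial_\mu\pi>0,\qquad \partial^2_{\nu\nu}(f^TY)+\rho\,\partial^2_{\nu\nu}\pi\succ0 .$$

Form a block diagonal matrix $J(f)$ from the entries of $\partial_\mu(f^TY)$ at which $\partial_\mu\pi$ vanishes and the restriction of $\partial^2_{\nu\nu}(f^TY)$ to $\ker\partial^2_{\nu\nu}\pi$. It is linear in $f$ and has order at most $N$. By Finsler's lemma, the displayed conditions hold for some $\rho$, and then for all larger $\rho$, exactly when $J(f)\succ0$. In particular $J\succ0$ on $F$.

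Let $f$ vanish at $r_\sigma$ and be positive at all other $r_\tau$. By continuity $J(f)\succeq0$. If $J(f)\succ0$, a small change of $f$ would keep this property and make $f^Tr_\sigma<0$. The origin would then be a false limit. So the nonzero polynomial $\det J$ vanishes on a relatively open part of each of the $|V|$ distinct hyperplanes $f^Tr_\sigma=0$. Its degree is thus at least $|V|$, and $N\ge|V|$.

For the upper bound take $y=\sum_\sigma\lambda_\sigma r_\sigma$, $\lambda\ge0$, $y_0\le1$ and $\pi=x^T(y_0e-x)$. This is the construction in Theorem 2 with $Q$ a simplex, so it has no false limits. At the origin the active gradients form a basis, and the bounds on $\lambda$ have multipliers $f^Tr_\sigma>0$. $\square$

For $V=\{0,1\}^n$, Theorem 3 requires $2^n$ variables, while Theorem 2 provides size $O(n)$. The standard conditions can thus cost exponentially more than stability with quadratic growth.

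## 7. CONCLUSION

The analysis in [16] relies on regular penalized problems, and it treats feasible limits as solutions. Theorem 1 shows that no $C^2$ scheme provides both, even for linear MPECs satisfying MPEC-MFCQ at the limit. Theorems 2 and 3 show that tailoring the reformulation to the constraints can reconcile the two on the sets (8), but only at superpolynomial size in the worst case.

These results concern reformulations rather than particular solvers. We prove that a bad sequence of local minimizers exists, and not that every solver follows it. The bounds on size assume that neither the reformulation nor the point $\bar z$ depends on the objective. Methods that change the reformulation as they run, such as active-set methods, are not covered, and neither are $C^{1,1}$ liftings. These remain the natural places to look for fast local convergence without false limits. It is also open where the least size in Theorem 2 lies between the semidefinite lower bound and the polyhedral upper bound.

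## REFERENCES

[1] Anitescu, M. "On Using the Elastic Mode in Nonlinear Programming Approaches to Mathematical Programs with Complementarity Constraints." *SIAM Journal on Optimization* 15: 1203-1236, 2005.

[2] Bonnans, J. F. and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[3] Drusvyatskiy, D. and A. S. Lewis. "Tilt Stability, Uniform Quadratic Growth, and Strong Metric Regularity of the Subdifferential." *SIAM Journal on Optimization* 23: 256-267, 2013.

[4] Fiacco, A. V. and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

[5] Helton, J. W. and V. Vinnikov. "Linear Matrix Inequality Representation of Sets." *Communications on Pure and Applied Mathematics* 60: 654-674, 2007.

[6] Hoffman, A. J. "On Approximate Solutions of Systems of Linear Inequalities." *Journal of Research of the National Bureau of Standards* 49: 263-265, 1952.

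[7] Hu, X. M. and D. Ralph. "Convergence of a Penalty Method for Mathematical Programming with Complementarity Constraints." *Journal of Optimization Theory and Applications* 123: 365-390, 2004.

[8] Izmailov, A. F., A. L. Pogosyan and M. V. Solodov. "Semismooth Newton Method for the Lifted Reformulation of Mathematical Programs with Complementarity Constraints." *Computational Optimization and Applications* 51: 199-221, 2012.

[9] Kalmoun, E. M. "On Local Minimizers of the Gap Penalty for Generalized Bilevel Programs." arXiv:2612.32369, 2026.

[10] Kanzow, C. and A. Schwartz. "The Price of Inexactness: Convergence Properties of Relaxation Methods for Mathematical Programs with Complementarity Constraints Revisited." *Mathematics of Operations Research* 40: 253-275, 2015.

[11] Lee, J. R., P. Raghavendra and D. Steurer. "Lower Bounds on the Size of Semidefinite Programming Relaxations." *Proceedings of STOC*, 2015. arXiv:1411.6317.

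[12] Levin, E., J. Kileel and N. Boumal. "The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes." arXiv:2207.03512.

[13] OpenAI. "Exponential PSD Rank of Positively Shifted Matching Matrices." Preprint, github.com/openai/math, 2026.

[14] Poliquin, R. A. and R. T. Rockafellar. "Tilt Stability of a Local Minimum." *SIAM Journal on Optimization* 8: 287-299, 1998.

[15] Scholtes, S. "Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints." *SIAM Journal on Optimization* 11: 918-936, 2001.

[16] Sen, A. and D. F. Shanno. "Convergence Analysis of an Interior-Point Method for Mathematical Programs with Equilibrium Constraints." Manuscript, February 2006.

[17] Stein, O. "Lifting Mathematical Programs with Complementarity Constraints." *Mathematical Programming* 131: 71-94, 2012.
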